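# Hysteresis Breaks Aliasing: Blind Nyquist Zone Identification from Modulo Samples of Gaussian Bandpass Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Undersampling moves a bandpass signal to baseband but erases the Nyquist zone it came from. An ideal modulo converter cannot restore this information. A converter with hysteresis, however, remembers part of the waveform between sampling instants, and we ask whether this memory retains the zone. We consider instantaneous folds, any hysteresis $0<h<\lambda$, and stationary Gaussian inputs whose spectral density has compact, alias-free support. We prove that the infinite sequence of noiseless samples from one uniformly clocked converter almost surely determines the waveform, up to a constant, among all alias-free signals of sublinear growth. No band locations need to be known. The spectral density remains identifiable under additive white Gaussian noise of any known variance. For a single band with known aliased spectrum and no noise, we also find the exact cost. If the carrier is about $N$ times the sampling rate and $K\sim\tau N^2$ samples are taken, an explicit estimator finds the zone with probability tending to $1-e^{-\kappa\tau}$ as $N\to\infty$. The constant $\kappa$ is explicit, and no estimator does better on average over many neighbouring zones.

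**Index Terms.** Aliasing, bandpass sampling, Gaussian processes, hysteresis, modulo sampling.

## I. Introduction

A uniform analog-to-digital converter (ADC) loses information in two ways. It clips large amplitudes, and it confuses frequencies that differ by a multiple of the sampling rate. The **Unlimited Sensing Framework** (USF) [2] removes the first loss by folding the input before sampling it. Shtendel, Florescu and Bhandari [1] put the second loss to use. They undersample a folded bandpass signal, unfold its baseband alias, and return the result to the passband. The last step needs the index $P$ of the Nyquist zone, which they compute from known band edges.

**Related Work on Unlimited Sampling.** Hysteresis entered the USF in [3], where it separates the folding instants of an oversampled signal; see [4] for a recent model. The single-channel bandpass guarantee of [1] was improved and extended to several bands in [5], still with known carriers. Unknown carriers have been handled with multi-channel architectures [6], [7]. Unfolding by linear prediction is developed in [8], [9].

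**Motivation for Blind Bandpass Sampling.** The usual remedies for the zone ambiguity change the sampling pattern. They use random instants [10], several delayed channels [11], [12], or a modulated clock [13]. With one uniform clock, no memoryless nonlinearity can help, since equal input samples give equal output samples. This is why ideal folding commutes with demodulation in [1].

For the converter with hysteresis, [1] uses only the fact that the residue lies on a lattice. But the lattice point selected depends on the path of the input between samples. A bandpass signal and its alias follow different paths, so their outputs need not agree. This suggests three questions.

- **Q1)** Does the discrepancy determine the signal when its band location is unknown?
- **Q2)** Does this information survive noise?
- **Q3)** How many samples does it take to find the zone?

**Contributions.** For instantaneous folds, $0<h<\lambda$, and stationary Gaussian inputs with a spectral density of compact alias-free support, we prove the following.

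1. The noiseless samples almost surely determine the waveform up to a constant, even if it occupies several unknown bands (Theorem 1). Some restriction on the input is necessary, as pure tones show.
2. The samples determine the spectral density under white Gaussian noise of any known variance (Corollary 1).
3. For one band with known aliased spectrum and no noise, the record length needed grows as the square of the zone index. We find the optimal limiting success probability and an estimator that attains it (Theorem 2).

To our knowledge, these are the first guarantees in which a single, uniformly clocked modulo ADC locates an undersampled band by itself.

## II. Signal Folding Architecture

The sampling period is $1$ throughout, and frequencies are in cycles per sample.

### A. Modulo Folding with Hysteresis

**Acquisition.** We use the encoder of [1], [3] with zero transient, started in the remote past. Fix $0<h<\lambda$, and let $\Delta=2\lambda-h$ be the fold height.

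**Definition 1.** An *output* for a continuous input $g$ is a function $z=g-\Delta r$ with $|z|<\lambda$. The *state* $r:\mathbb R\to\mathbb Z$ is a right-continuous step function that jumps only when $z(t^-)=\pm\lambda$, and then by $\pm1$. The samples are $y[k]=z(k)$.

Define the *overlaps*
$$O_j=(v_j-h,\;v_j),\qquad v_j=\lambda+j\Delta,\qquad j\in\mathbb Z .$$
They are disjoint, and $-O_j=O_{-j-1}$. Suppose $g(t)\in O_j$. We say that $g$ *entered from below* if its last value outside $O_j$ before time $t$ was $v_j-h$. It *entered from above* if that value was $v_j$.

**Lemma 1.** *If $g(t)$ lies in no overlap, it determines $r(t)$. If $g(t)\in O_j$, entry from below gives $r(t)=j$ and $z(t)>0$, while entry from above gives $r(t)=j+1$ and $z(t)<0$.*

*Proof.* State $j$ requires $g\in(v_{j-1}-h,v_j)$. Only consecutive intervals of this form meet, and they meet in the overlaps. So the state is $j$ when $g=v_j-h$ and $j+1$ when $g=v_j$. It cannot jump while $g$ stays inside $O_j$. ∎

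In particular, the output is unique if $g$ lies outside the overlaps at arbitrarily early times.

### B. Signal Model

A compact set $F=-F\subset\mathbb R$ is *alias-free* if no two distinct points of $F$ differ by an integer. Such a set avoids $\frac12+\mathbb Z$, since it contains $-f$ along with $f$. Let $\mathcal A$ be the class of real continuous functions with $g(t)=o(|t|)$ and alias-free spectrum. It contains the bounded bandpass signals lying strictly inside any one Nyquist zone [14], as well as alias-free multiband signals.

Our random inputs are centred stationary Gaussian processes, real or circular complex, with a nonzero, compactly supported spectral density. We use three standard facts about them (see [15] for tail and support theorems).

- **(G1)** Almost every path is smooth, is $O(\sqrt{\log|t|})$ at infinity, and has its spectrum in the support of the density. The supremum of each derivative over a unit interval has Gaussian tails.
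- **(G2)** The covariance and its derivatives tend to zero at infinity. The process is therefore mixing, and its output is almost surely unique.
- **(G3)** A nonzero compactly supported distribution applied to the process has positive variance, because its Fourier transform is entire. Hence finitely many values and derivatives have a nondegenerate joint law, and every open ball of $C[-1,0]$ has positive probability.

**A Single Band in an Unknown Zone.** Let $S$ be a probability density with compact support $E\subset(0,\frac12)$, mean $\bar f$ and standard deviation $\beta$. Let $a$ be the circular Gaussian process with spectral density $2\sigma^2S$, and put
$$g_N(t)=\operatorname{Re}\big(a(t)e^{2\pi\mathrm iNt}\big),\qquad N\in\mathbb Z. \tag{1}$$
This signal has variance $\sigma^2$. It occupies zone $P=2N+1$ if $N\ge0$ and zone $P=2|N|$ if $N<0$. All the $g_N$ have the same unfolded samples $x[k]=\operatorname{Re}a(k)$. We write $\mathbf y_N=(y_N[1],\dots,y_N[K])$ for the folded samples of $g_N$.

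### C. Unfolding

The next two lemmas are auxiliary and rest on known ideas. The first is a variant of the Szegő–Helson theorem; see [16].

**Lemma 2.** *An integer sequence with $q[k]=o(|k|)$ whose spectrum is not the whole circle is periodic.*

*Proof.* The spectrum is the set of points of the unit circle across which $\sum_{k\ge0}q[k]w^k$ and $-\sum_{k<0}q[k]w^k$ fail to continue each other analytically [16, §2.3]. The Pólya–Carlson theorem [17] states that an integer power series converging in the unit disc is rational if it continues across an arc. Thus both series represent one rational function, and the spectrum is finite.

It follows that $q$ is a finite sum of unimodular exponentials times polynomials. The growth condition makes the polynomials constant. So $q$ takes finitely many values and obeys an invertible linear recurrence, which makes it periodic. ∎

**Lemma 3.** *In model (1), let $\tilde x$ be the most likely value of $(x[1],\dots,x[K])$ given its residues modulo $\Delta$. The probability that all entries of $\tilde x$ are correct tends to $1$ as $K\to\infty$.*

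*Proof.* Let $x,x'$ be two copies of the infinite sequence that are conditionally independent given all residues. By (G1) and Lemma 2, $x-x'$ is periodic. By the ergodic theorem, the Fourier means of $x$ and $x'$ vanish at every rational frequency. Hence $x=x'$, so $x$ is almost surely a function of its residues. By martingale convergence, a central block of any fixed length $L$ can be found from the $K$ residues with error probability tending to zero.

We extend this block by prediction, as in [8], [9]. Runge's theorem gives a real polynomial $Q$ with $Q(0)=1$ and $|Q(e^{2\pi\mathrm if})|\le\frac12$ on $\pm E$. Given $i$ consecutive samples, the filter $Q^{\lfloor i/\deg Q\rfloor}$ predicts either neighbour with error variance at most $\sigma^24^{-\lfloor i/\deg Q\rfloor}$. Rounding to the known residue class is correct unless the error reaches $\Delta/2$. By Chebyshev's inequality, the failure probabilities sum over $i\ge L$ to a quantity that vanishes as $L\to\infty$. The most likely value performs at least as well as this procedure. ∎

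## III. Towards Blind Demodulation via Hysteresis

### A. Recovery with Unknown Band Locations

**Theorem 1 (Blind Recovery).** *Let $0<h<\lambda$. Let $g$ be a real, centred, stationary Gaussian process with a nonzero spectral density of compact alias-free support. Almost surely, every $\tilde g\in\mathcal A$ that has an output with the same samples $\{y[k]\}_{k\in\mathbb Z}$ as $g$ satisfies $\tilde g-g\equiv c$ for some $c\in\Delta\mathbb Z$.*

*Proof.* **Step 1: There are countably many competitors.** Equal output samples imply $\tilde g(k)=g(k)+\Delta q[k]$ with $q[k]\in\mathbb Z$. Both spectra are compact and avoid $\frac12+\mathbb Z$, so $q$ is periodic by Lemma 2.

Consider the pairs of alias-free sets $V\subset\operatorname{int}V'$ that are finite unions of intervals with rational endpoints. For each pair, fix a smooth, real, even $\widehat\psi$ equal to $1$ on $V$ and supported in $V'$. The spectrum of $\tilde g$ lies in the interior of some such $V$. Poisson summation then gives $\tilde g=\sum_k\tilde g(k)\psi(\cdot-k)$, that is,
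$$\tilde g=g^\psi+p,\qquad g^\psi=\sum_kg(k)\psi(\cdot-k),\qquad p=\Delta\sum_kq[k]\psi(\cdot-k). \tag{2}$$
There are countably many pairs $(\psi,q)$, so it suffices to treat one fixed pair. Then $p$ is a deterministic trigonometric polynomial.

**Step 2: The form of a competitor.** If $g^\psi(0)-g(0)$ has positive variance, the required identity $\tilde g(0)=g(0)+\Delta q[0]$ almost surely fails. We may therefore assume that $g^\psi(k)=g(k)$ and $p(k)=\Delta q[k]$ for all $k$.

Write $g(t)=\int e^{2\pi\mathrm ift}\,dZ(f)$. Then
$$g^\psi(t)=\int\sum_{m\in\mathbb Z}\widehat\psi(f+m)\,e^{2\pi\mathrm i(f+m)t}\,dZ(f).$$
For each $f$, at most one term of the sum is nonzero. Since $g^\psi(0)=g(0)$, its coefficient is $1$ for almost every $f$ with respect to the spectral measure. Thus
$$g^\psi(t)=\int e^{2\pi\mathrm i(f+m(f))t}\,dZ(f),\qquad m(f)\in\mathbb Z .$$
If $m=0$ almost everywhere and $p$ is constant, the conclusion holds. In the remaining cases we find an event of positive probability on which $g(0)\in O_0$, and $g$ and $\tilde g$ entered their overlaps from opposite sides.

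**Step 3: The case $m\not\equiv0$.** The variables $g(0)$, $g'(0)$ and $(g^\psi)'(0)$ correspond to the spectral functions $1$, $2\pi\mathrm if$ and $2\pi\mathrm i(f+m(f))$. A real linear relation among them cannot involve the first, which alone is real. It then reads $(\alpha_1+\alpha_2)f=-\alpha_2m(f)$ almost everywhere. The right side takes countably many values and the spectral measure has a density, so $\alpha_1+\alpha_2=0$. Hence $\alpha_1=\alpha_2=0$, and the three variables have a nondegenerate joint law.

Regress $(g,g^\psi)$ on these variables. Choose a bound that the $C^2[-1,0]$ norm of the independent remainder satisfies with positive probability. Require also that the three variables lie within $h/4$ of $\lambda-h/2$, $A$ and $-A$, respectively, where $A$ is large. This event has positive probability. On it, the second derivatives of $g$ and $\tilde g$ are $O(A)$, so for $0\le s\le h/A$,
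$$g(-s)=g(0)-As+O(1/A),\qquad \tilde g(-s)=\tilde g(0)+As+O(1/A).$$
For large $A$, $g$ entered from below and $\tilde g$ from above.

**Step 4: The case $m\equiv0$ with $p$ nonconstant.** Now $\tilde g=g+p$. The function $s\mapsto p(-s)$ is strictly monotone on some interval $[0,s_0]$ with $0<s_0<1$. Suppose it increases; the other case is the mirror image about the centre of $O_0$.

Put $\eta=\frac12\min\{h,\,p(-s_0)-p(0)\}$. Let $g_*$ equal $\lambda-\eta$ on $[-s_0,0]$ and be linear on $[-1,-s_0]$, with $g_*(-1)=-\lambda$. By (G3), $|g-g_*|<\eta/2$ on $[-1,0]$ with positive probability. On this event $g$ entered $O_0$ from below. Meanwhile $\tilde g-p(0)$ stays above $\lambda-h$ on $[-s_0,0]$ and exceeds $\lambda$ at $-s_0$. So $\tilde g$ entered from above.

**Step 5: Recurrence.** Construction (2) commutes with shifts by a period of $q$, and this shift is ergodic by (G2). Almost surely, some translate of the event in Step 3 or 4 occurs. By Lemma 1 the two output samples then have opposite signs, so the pair $(\psi,q)$ is excluded. ∎

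**Corollary 1 (Noisy Samples).** *Let $g$ and $\tilde g$ both satisfy the hypotheses of Theorem 1, with different spectral densities. Add independent white Gaussian noise of the same variance to their output samples. The two resulting sequences have mutually singular laws.*

*Proof.* Suppose that the noisy laws are equal. Gaussian characteristic functions do not vanish, so the noiseless laws are equal too. Couple $g$ and $\tilde g$ so that their noiseless samples coincide. By Theorem 1 they differ by a constant, which is zero because both have time average zero. Their spectral densities then agree, a contradiction. The noisy laws are therefore distinct. They are stationary and ergodic by (G2), hence mutually singular. ∎

Remarks on Theorem 1:

- It fails for $h=0$, where all the signals in (1) give the same samples.
- It does not extend to every member of $\mathcal A$. Fix $0<f<\frac12$. Seen backwards from an integer time, the tones $A\cos(2\pi(N+f)t+\theta)$, $N\ge0$, trace the same path at different speeds. By Lemma 1 they have identical samples.

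### B. How One Sample Depends on the Zone

The second remark points to the role of the envelope. A sample is sensitive to $N$ when the preceding carrier peak nearly grazes a folding threshold. Changing $N$ by one moves that peak by a time of order $N^{-2}$, and the envelope drifts during this time. We now make this precise.

For a $C^3$ path $a$ and an integer $k$, write
$$J_k=\big(a(k),a'(k),a''(k)\big)=(X+\mathrm iY,\,a_1,\,a_2),\qquad W=(Y,a_1,a_2),$$
$$D_k=\max_{1\le i\le3}\ \sup_{[k-1,k]}|a^{(i)}|,\qquad \epsilon_N=\frac1{2\pi N},\qquad U=\arccos\frac{\lambda-h}{2\lambda}.$$
For $j\ge0$, define
$$H_j(\epsilon,u)=\frac{v_j-Y\sin u+\operatorname{Re}\big[(\epsilon ua_1-\frac12\epsilon^2u^2a_2)e^{-\mathrm iu}\big]}{\cos u},\qquad \xi_j(\epsilon)=\min_{0\le u\le U}H_j(\epsilon,u). \tag{3}$$
Put $d(J,\epsilon)=X-\xi_j(\epsilon)$ if $X\in O_j$ with $j\ge0$. On the negative overlaps put $d(J,\epsilon)=d(-J,\epsilon)$.

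**Lemma 4.** *Let $N\ge1$ and $\epsilon=\epsilon_N$. Suppose that $X$ lies in an overlap and*
$$\epsilon D_k\le\frac{\lambda-h}6,\qquad |d(J_k,\epsilon)|>\frac{\epsilon^3D_k}{\cos U}. \tag{4}$$
*Then $g_N$ entered this overlap from the side farther from zero if $d>0$, and from the side nearer to zero if $d<0$.*

*Proof.* By symmetry, take $X\in O_j$ with $j\ge0$. For $0\le u\le\pi$, let
$$G(u)=g_N(k-\epsilon u)=\operatorname{Re}\big(a(k-\epsilon u)e^{-\mathrm iu}\big).$$
Then $|G''+G|\le3\epsilon D_k\le\delta$, where $\delta=(\lambda-h)/2$. For $w\ge0$ and arguments in $[0,\pi]$, variation of constants gives
$$G(u\pm w)\le G(u)\cos w\pm G'(u)\sin w+\delta(1-\cos w). \tag{5}$$
In particular $G(\pi)\le-X+2\delta<0$. So $G$ first leaves $O_j$ at some $u_1\in(0,\pi)$.

If $G(u_1)=v_j-h$, then $G'(u_1)\le0$, and (5) gives $G\le v_j-h$ on $[u_1,\pi]$. Thus $G<v_j$ throughout.

If $G(u_1)=v_j$, then $G'(u_1)\ge0$, and (5) gives $v_j-h<G(0)\le\delta+(v_j-\delta)\cos u_1$. Hence
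$$\cos u_1>\frac{v_j-h-\delta}{v_j-\delta}\ge\frac{\delta}{\lambda-\delta}>\cos U .$$

Entry was therefore from above exactly when $\max_{[0,U]}G\ge v_j$. On $[0,U]$, Taylor's formula shows that $G(u)-v_j$ differs from $(X-H_j(\epsilon,u))\cos u$ by at most $\epsilon^3D_k$. The claim follows. ∎

Now return to the Gaussian model (1), and define
$$\kappa=\frac{\beta}{\sqrt{2\pi^3}\,\sigma}\sum_{j\ge0}v_j\,\phi_j^2\,e^{-v_j^2/(2\sigma^2)},\qquad \phi_j=\arccos\Big(1-\frac h{v_j}\Big). \tag{6}$$
Let $\Gamma_N$ be the set of $J$ for which $X$ lies in an overlap and $d(J,\epsilon_N)\,d(J,\epsilon_{N-1})<0$. For $R\ge1$, let $\Gamma_{N,R}\subset\Gamma_N$ be the subset on which $X\in\pm O_j$ with $0\le j\le R$, $|W|\le R$, and
$$|d(J,\epsilon)-d(J,\epsilon')|\ge|\epsilon-\epsilon'|/R\qquad\text{for all }\epsilon,\epsilon'\in[0,1/R]. \tag{7}$$

**Lemma 5.** *There are numbers $\kappa_R\uparrow\kappa$ such that, as $N\to\infty$,*
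$$N^2\,\mathbb P(J_0\in\Gamma_N)\to\kappa,\qquad N^2\,\mathbb P(J_0\in\Gamma_{N,R})\to\kappa_R .$$
*Let $I$ be an interval of integers with $|I|/N^2\to\tau<\infty$. The probability that no $k\in I$ has $J_k\in\Gamma_N$ tends to $e^{-\kappa\tau}$. For $\Gamma_{N,R}$ the limit is $e^{-\kappa_R\tau}$.*

*Proof.* **One sample.** By (G3), $J_0$ has a continuous density satisfying
$$\rho(X,W)\le Ce^{-c(X^2+|W|^2)}. \tag{8}$$
The positive and negative overlaps contribute equally. For fixed $j\ge0$ and $W$, the event $J_0\in\Gamma_N$ restricts $X$ to the part of $O_j$ between $\xi_j(\epsilon_N)$ and $\xi_j(\epsilon_{N-1})$. By (3), this interval has length at most $C|W|N^{-2}$. With (8), this justifies dominated convergence in $(j,W)$ after multiplication by $N^2$.

We have $\partial_uH_j(0,u)=(v_j\sin u-Y)/\cos^2u$, so $H_j(0,\cdot)$ has a unique minimizer $u_*$ on $[0,U]$. The difference quotient of $\xi_j$ between $\epsilon$ and $\epsilon'$ lies between the difference quotients of $H_j(\cdot,u)$ at the two corresponding minimizers. Both minimizers tend to $u_*$ as $\epsilon,\epsilon'\to0$. Therefore
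$$\frac{\xi_j(\epsilon)-\xi_j(\epsilon')}{\epsilon-\epsilon'}\longrightarrow\frac{u_*\operatorname{Re}(a_1e^{-\mathrm iu_*})}{\cos u_*}. \tag{9}$$

Note that $\phi_j<U$. Up to a null set, there are three cases.

- If $Y\le0$, then $u_*=0$ and the limit (9) is zero.
- If $Y>v_j\sin\phi_j$, then $\xi_j(0)<v_j-h$, and the interval eventually misses $O_j$.
- If $Y=v_j\sin u$ with $0<u<\phi_j$, then $u_*=u$ and $\xi_j(0)=v_j\cos u\in O_j$.

Only the last case contributes. There $dY=v_j\cos u\,du$, and $N^2(\epsilon_{N-1}-\epsilon_N)\to1/(2\pi)$. The limit of $N^2\mathbb P(J_0\in\Gamma_N)$ is thus
$$2\sum_{j\ge0}\frac1{2\pi}\int_0^{\phi_j}u\,v_j\,\frac{e^{-v_j^2/(2\sigma^2)}}{2\pi\sigma^2}\;\mathbb E\Big[\,|\operatorname{Re}(a_1e^{-\mathrm iu})|\ \Big|\ a(0)=v_je^{\mathrm iu}\Big]\,du .$$
The variable $a_1-2\pi\mathrm i\bar f\,a(0)$ is circular and independent of $a(0)$, with variance $(2\pi\beta\sigma)^2$ per component. The conditional expectation is therefore $2\pi\beta\sigma\sqrt{2/\pi}$, which gives (6).

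Passing to $\Gamma_{N,R}$ restricts $(j,W)$ to sets that increase with $R$ and do not depend on $N$. Wherever the limit (9) is nonzero, (7) holds for large $R$. Hence $\kappa_R\uparrow\kappa$.

**Many samples.** We use the method of factorial moments, as is usual for Gaussian crossings [18]. Fix $m$. The covariance matrices of $(J_{k_1},\dots,J_{k_m})$, over all distinct integers $k_1,\dots,k_m$, are uniformly positive definite. Indeed, any sequence of tuples has a subsequence along which each difference $k_i-k_l$ is constant or tends to $\pm\infty$. By (G2) and (G3), the covariance then converges to a block diagonal matrix with positive definite blocks.

For fixed $R$, all the sets $\Gamma_{N,R}$ lie in one bounded set. On its $m$-fold product, the ratio of the joint density to the product of the marginals is bounded. By (G2), this ratio tends uniformly to $1$ as the smallest gap between the $k_i$ grows. The proportion of tuples in $I^m$ having a gap below any fixed bound tends to zero.

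Thus the $m$th factorial moment of $\#\{k\in I:J_k\in\Gamma_{N,R}\}$ tends to $(\kappa_R\tau)^m$, and this count has a Poisson limit. Finally, the expected number of $k\in I$ with $J_k\in\Gamma_N\setminus\Gamma_{N,R}$ tends to $(\kappa-\kappa_R)\tau$. Letting $R\to\infty$ completes the proof. ∎

### C. The Number of Samples Needed to Find the Zone

Fix a smooth $\widehat\psi$ that is supported in $(0,\frac12)$ and equals $2$ near $E$. Poisson summation gives $a=\sum_{k\in\mathbb Z}x[k]\psi(\cdot-k)$. The estimator below reconstructs $a$ and then simulates the converter for each candidate zone.

> **Algorithm 1: Blind Zone Identification**
>
> **Input:** $y[1],\dots,y[K]$, and $\lambda,h,\sigma,S$.
> **Result:** An estimate of $N$.
>
> 1. Compute $\tilde x$ from the residues of $y$ modulo $\Delta$, as in Lemma 3.
> 2. Form $\tilde a(t)=\sum_{k=1}^K\tilde x[k]\psi(t-k)$, and let $I=\mathbb Z\cap[\sqrt K,K-\sqrt K]$.
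> 3. For $n=0,1,-1,2,-2,\dots,K,-K$, compute the state $\tilde r_n$ for the input $\operatorname{Re}(\tilde a(t)e^{2\pi\mathrm int})$. Say that $n$ *matches* if $\Delta\tilde r_n(k)=\tilde x[k]-y[k]$ for all $k\in I$.
> 4. Return the first $n$ that matches, or $0$ if none does.

**Theorem 2 (Optimal Zone Identification).** *Fix $0<h<\lambda$, $\sigma$ and $S$ in model (1), with noiseless samples. Let $|N|\to\infty$ and $K/N^2\to\tau\in(0,\infty)$. Then:*

1. *$\mathbb P(\mathbf y_N=\mathbf y_{N-1})\to e^{-\kappa\tau}$.*
2. *For each fixed $L\ge1$, any sequence of estimators $\widetilde N$ satisfies*
$$\limsup\ \frac1L\sum_{i=0}^{L-1}\mathbb P\big(\widetilde N(\mathbf y_{N+i})=N+i\big)\le1-\Big(1-\frac1L\Big)e^{-\kappa\tau}.$$
3. *Algorithm 1, applied to $\mathbf y_N$, returns $N$ with probability tending to $1-e^{-\kappa\tau}$.*

*Proof.* We take $N\to+\infty$. The other case follows by applying Lemmas 4 and 5 to $\bar a$, which has the same $\sigma$ and $\beta$.

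**Step 1: A typical event.** Let $\mathcal G$ be the event that, for every $1\le k\le K$:

- $D_k\le\log N$;
- $x[k]$ is farther than $N^{-5/2}$ from all endpoints of overlaps;
- if $x[k]$ lies in an overlap, then $|d(J_k,\epsilon)|>N^{-5/2}$ for both $\epsilon=\epsilon_N$ and $\epsilon=\epsilon_{N-1}$.

By (G1) and (8), each condition fails at a given $k$ with probability $O(N^{-5/2})$. Hence $\mathbb P(\mathcal G)\to1$. On $\mathcal G$, for large $N$, Lemmas 1 and 4 show that $y_N[k]\ne y_{N-1}[k]$ exactly when $J_k\in\Gamma_N$. Lemma 5 now proves claim 1.

**Step 2: The converse.** Generate $\mathbf y_N,\dots,\mathbf y_{N+L-1}$ from the same path $a$. An estimator gives only one answer for each distinct record, so
$$\sum_{i=0}^{L-1}\mathbf 1\{\widetilde N(\mathbf y_{N+i})=N+i\}\le1+\sum_{i=1}^{L-1}\mathbf 1\{\mathbf y_{N+i}\ne\mathbf y_{N+i-1}\}.$$
Taking expectations and using claim 1 proves claim 2.

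**Step 3: The true zone matches.** By Lemma 3, $\tilde x$ is correct with probability tending to $1$. In that case $a-\tilde a=\sum_{k\notin[1,K]}x[k]\psi(\cdot-k)$. Since $\psi$ is a Schwartz function, the expected $C^3$ norm of this tail on $[\sqrt K-1,K-\sqrt K]$ decays faster than any power of $K$. We may therefore add two conditions to $\mathcal G$: that $\tilde x$ is correct, and that this norm is at most $N^{-4}$.

At each $k\in I$, replacing $a$ by $\tilde a$ then preserves membership in the overlaps. It changes $D_k$ and $d(J_k,\epsilon)$ by $O(N^{-4})$, uniformly for $\epsilon\le1$. Applying Lemmas 1 and 4 to $\tilde a$, we find that $N$ matches. We also find that $N-1$ matches unless $J_k\in\Gamma_N$ for some $k\in I$. By Lemma 5, the upper limit of the success probability is at most $1-e^{-\kappa\tau}$.

**Step 4: Rejecting the large candidates below $N$.** Fix $R$ and $R'$. Suppose that $\mathcal G$ holds and that
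$$J_k\in\Gamma_{N,R}\quad\text{and}\quad D_k\le R'\qquad\text{for some }k\in I. \tag{10}$$
By (7) and continuity, $d(J_k,\cdot)$ is strictly monotone on $[0,1/R]$. Let $1\le n\le N-1$ with $\epsilon_n\le1/R$. Then $d(J_k,\epsilon_n)$ and $d(J_k,\epsilon_N)$ have opposite signs, and
$$|d(J_k,\epsilon_n)|\ge N^{-5/2}+(\epsilon_n-\epsilon_{N-1})/R .$$
If $n\ge N/2$, the first term dominates $\epsilon_n^3$. If $n<N/2$, the second term is at least $\epsilon_n/(3R)$. So there is $N_0=N_0(R,R')$ such that, for large $N$, condition (4) holds for $\tilde a$ and all $N_0\le n\le N-1$, with the sign of $d$ unchanged. None of these $n$ matches.

To bound the probability of (10), regress $a$ on $J_0$. The remainder is independent of $J_0$, and the regression part is bounded in $C^3[-1,0]$ when $J_0$ is bounded. Hence $\mathbb P(D_0>R'\mid J_0)\le\eta_R(R')$ on $\Gamma_{N,R}$, where $\eta_R(R')\to0$ as $R'\to\infty$. Lemma 5 and a union bound show that the lower limit of the probability of (10) is at least
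$$1-e^{-\kappa_R\tau}-\kappa_R\tau\,\eta_R(R'). \tag{11}$$

**Step 5: Rejecting all $n<N_0$.** Put $X_*=\lambda-h/2$, and let $a_*(t)=X_*-2\lambda\mathrm i-At$ on $[-1,0]$, where $A$ is a large constant depending on $N_0$. With carrier $n$, this envelope gives at time $-s$ the value
$$(X_*+As)\cos(2\pi ns)-2\lambda\sin(2\pi ns).$$

- For $n\le-1$, the value stays at least $X_*$ on $0\le s\le1/(4|n|)$ and ends at $2\lambda$.
- For $0\le n<N_0$, it equals $X_*+As+O(1/A)$ on $0\le s\le2\lambda/A$. For large $A$, it stays above $X_*-h/8$ and ends above $2\lambda$.
- For $n=N$, it stays at most $X_*+A/(4N)$ on $0\le s\le1/(4N)$ and ends at $-2\lambda$.

Suppose that $\mathcal G$ holds and that $|a(k+t)-a_*(t)|<h/8$ on $[-1,0]$ for some $k\in I$. For large $N$, the true signal then entered $O_0$ from below at time $k$. Every simulated signal with $n<N_0$ entered from above, so no such $n$ matches. By (G3) and ergodicity, such a $k$ exists with probability tending to $1$.

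Steps 3–5 show that the lower limit of the success probability is at least (11). Letting $R'\to\infty$ and then $R\to\infty$ proves claim 3. ∎

Remarks on Theorem 2:

- Claims 2 and 3 agree as $L\to\infty$. Algorithm 1 is thus asymptotically optimal, including the constant in the exponent.
- Let $\nu(v)=\sqrt{2\pi}\,\beta(v/\sigma)e^{-v^2/(2\sigma^2)}$ be Rice's rate of envelope upcrossings of level $v$ [19]. Then $\kappa=\frac1{2\pi^2}\sum_{j\ge0}\nu(v_j)\phi_j^2$. The zone is revealed when the envelope crosses a folding threshold.
- High dynamic range does not destroy the effect. Since $v_j\phi_j^2\to2h$, a Riemann sum in (6) gives
$$\lim_{\sigma\to\infty}\kappa=\frac{\beta h}{\pi(2\lambda-h)}. \tag{12}$$

## IV. Worked Example

Take $\lambda=1.93$ and $h=0.88$, the converter parameters of Experiment 2 in [1]. Let the input have a flat band whose width is one fifth of the sampling rate, so that $\beta=0.2/\sqrt{12}$. At high dynamic range, (12) gives $\kappa\approx5.4\times10^{-3}$. A limiting success probability of $99\%$ then corresponds to $K\approx850N^2$ samples. With $h=0$, no record length distinguishes the zones. These numbers evaluate the asymptotic formulas; we report no simulations or hardware measurements.

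## V. Conclusions and Future Work

Ideal folding commutes with undersampling, and folding with hysteresis does not. For alias-free stationary Gaussian inputs and instantaneous folds, the difference almost surely removes the aliasing ambiguity. For a single band without noise, the record length needed is of order $N^2/\kappa$. Hysteresis therefore lets one uniformly clocked modulo ADC locate the band that it demodulates.

*Future Work:* The following questions remain open.

- Corollary 1 gives identifiability under noise, but no record length.
- Nonzero folding transients and hysteresis $h\ge\lambda$ are not covered.
- The first step of Algorithm 1 is a closest-vector problem, and we make no claim about its running time.

## Appendix

**Frequently Used Symbols.**

| Symbol | Definition |
|---|---|
| $\lambda,\ h,\ \Delta$ | Threshold, hysteresis, and fold height $2\lambda-h$ |
| $O_j,\ v_j$ | Overlap and its upper endpoint |
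| $\mathcal A$ | Alias-free signals of sublinear growth |
| $a,\ g_N$ | Complex baseband process and its bandpass version (1) |
| $x[k],\ y[k]$ | Unfolded and folded samples |
| $\sigma,\ \beta$ | Standard deviation and RMS bandwidth of the input |
| $K,\ \kappa$ | Record length and identification constant (6) |

**Notation.** The Fourier transform is $\widehat\psi(f)=\int\psi(t)e^{-2\pi\mathrm ift}\,dt$. The spectrum of a function or sequence of polynomial growth is the support of its distributional Fourier transform. The constants $C$ and $c$ in estimates may depend on $\lambda,h,\sigma,S$, but not on $N$ or $K$.
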